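# Intersection Dimension: The Limits of Euclidean Alignment Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity scores such as CKA and Frobenius overlap are the standard instruments for measuring alignment in deep networks. Xiao, Sui and Ruan interpret them as Euclidean relaxations of intersection dimension, the only coordinate-free invariant of a pair of subspaces. We ask how good such a relaxation can be.

For individual pairs we prove a nearly optimal lower bound. We construct $\exp(r^{1+o(1)})$ real subspaces of dimension $r$ on which every positive semidefinite kernel, even one tailored to the family, rates some pair with zero intersection essentially as close as some pair sharing a hyperplane. The optimal distortion for $h$ subspaces is therefore $\min\{r,\log h\}^{1-o(1)}$.

For averages the answer is different. After the best change of coordinates, mean Frobenius misalignment determines the mean codimension of intersection within a factor $2-2/h$, which is sharp. A dimension-free version holds for bounded condition numbers and approximate intersections.

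## 1 Introduction

Alignment between layers, runs or attention heads is usually reported as a table of similarity scores between subspaces [2, 4]. These scores depend on coordinates. Xiao, Sui and Ruan [1] show that every $\mathrm{GL}(d)$-invariant function of two subspaces is a function of their intersection dimension. They justify the practical scores as relaxations of this invariant, and they use mean Frobenius overlap to study incidence among attention heads. The quality of the relaxation is left unquantified.

A fixed continuous score cannot follow intersection dimension, which is discontinuous. That objection disappears if the coordinates, or the kernel itself, may be chosen after the subspaces are seen. For lines, for example, the kernel $\mathbf 1[V=U]$ is exact. We allow this freedom throughout, so our lower bound concerns every way of replacing the score by a better kernel.

We make three contributions. **(1) A no-go theorem for all kernels** (Theorem 4.1, Corollary 4.2): on a family of nearly optimal size, no kernel does appreciably better than the test for equality. No invariance or continuity is assumed. **(2) A sharp guarantee for mean overlap** (Theorem 5.1): the head diagnostic of [1], minimized over coordinates, recovers the mean intersection distance within $2-2/h$. **(3) A spectral gap inequality for incidence** (Corollary 5.2): intersection distances of real subspaces cannot reproduce an expander, although they can be almost as far from Euclidean as expanders are.

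## 2 Related Works

**Representation similarity.** CKA [2] and the projection kernel [3] are inner products between feature vectors attached to representations. Yamagiwa et al. [4] apply the projection kernel to attention heads and note that it equals intersection dimension on coordinate subspaces. Neither these works nor [1] bound the gap on general families.

**Metric embeddings.** Every $h$-point metric embeds in $\ell_1$ with distortion $O(\log h)$, and expanders show that this is optimal [5, 6]. Our lower bound borrows averaging over translations from Aharoni, Maurey and Mityagin [7], and Fourier analysis of spaces built from codes from Khot and Naor [8]. Low-degree polynomials were used to shrink hard instances in [9], and clearing Lagrange denominators by a factorial is familiar from threshold cryptography [10]. Arzhantseva and Tessera [11] constructed spaces that contain no expanders and yet do not embed coarsely in Hilbert space. These works do not realize their examples by intersections of real subspaces.

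**Rank and subspace distances.** The passage from matrix rank to subspace distance is standard in coding theory [12]. Over $\mathbb F_2$, the spectrum of the bilinear forms graph [13] gives distortion of order $r$ on $2^{r^2}$ points, which is of order $\sqrt{\log h}$. Corollary 5.2 shows that this argument cannot be carried to real subspaces. Lubotzky and Zelmanov [14] use the fact that Frobenius distance is bounded by intersection distance. Theorem 5.1 is a converse on average.

**Geometric invariant theory and scaling.** Our upper bound uses a Kempf–Ness potential [15], as does Forster scaling [16]. Duality between its smallest gradient and destabilizing subspaces is developed in [17, 18], and in the trace norm by Hirai [19]. Lemma B.1 is a bounded-radius form of that idea, and the limiting case of Theorem 5.1 can also be approached through this theory. We add the sharp comparison with pairwise intersections, and a rounding argument whose loss is independent of all dimensions.

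## 3 Euclidean Scores: The Geometry of Relaxation

Throughout, subspaces are real, logarithms are natural, and $c,C$ denote positive absolute constants.

### 3.1 Intersection Distance

**Definition 3.1 (Intersection Distance).** For $V,U\in\mathrm{Gr}(r,d)$, let
$$\delta(V,U)=r-\dim(V\cap U).$$
The pair is *adjacent* if $\delta=1$ and *transversal* if $\delta=r$.

This is a metric, because $\dim(V\cap W)\ge\dim(V\cap U)+\dim(U\cap W)-r$. In the stratification of [1], adjacent pairs lie one step from the flag locus. When $d\ge2r$, transversal pairs form the open stratum.

### 3.2 Scores and Distortion

**Definition 3.2 (Euclidean Score).** A *Euclidean score* on a finite family $\mathcal V\subset\mathrm{Gr}(r,d)$ is a function
$$\psi(V,U)=\|\Phi(V)-\Phi(U)\|^2,$$
where $\Phi$ is any map from $\mathcal V$ to a Euclidean space. The *distortion* of $\mathcal V$ is the least $D\ge1$ such that some Euclidean score satisfies $\delta/D\le\psi\le\delta$. We write $\mathcal D(h,r)$ for its supremum over all $d$ and all families of at most $h$ subspaces of dimension $r$.

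If $K$ is a positive semidefinite kernel with $K(V,V)=1$, then $1-K$ is a Euclidean score. This covers linear and kernel CKA, mean squared canonical correlation, and Frobenius overlap.

In coordinates $g\in\mathrm{GL}(d)$, the Frobenius score is
$$\psi_g(V,U)=\tfrac12\|P_{gV}-P_{gU}\|_F^2=\sum_{l=1}^r\sin^2\alpha_l\le\delta(V,U).\tag{1}$$
Here $P$ denotes orthogonal projection, and the $\alpha_l$ are the principal angles between $gV$ and $gU$.

**Proposition 3.3 (Two Universal Scores).** For $h\ge2$, $\mathcal D(h,r)\le\min\{r,\,C\log h\}$.

*Proof.* The score $\mathbf 1[V\ne U]$ comes from a regular simplex and lies between $\delta/r$ and $\delta$. By [5, 6], every $h$-point metric is within a factor $C\log h$ of an $\ell_1$ metric. A finite $\ell_1$ metric is a nonnegative combination of cut metrics, so it is a Euclidean score. ∎

Neither score uses any linear algebra. We show next that little more can be gained by using it.

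## 4 Why Pairwise Incidence Is Blocked

**Theorem 4.1 (No-go for Euclidean Scores).** Let $r\ge2$ and $k\ge1$ be integers, and let $0<\varepsilon\le1$. There is a family of $h$ subspaces in $\mathrm{Gr}(r,2r)$, containing both adjacent and transversal pairs, with
$$\log h\le C\,r^{1+3/k}(13k/\varepsilon)^{k+3},\tag{2}$$
on which every Euclidean score satisfies
$$\min_{V\cap U=0}\psi(V,U)\le(1+\varepsilon)\max_{\dim(V\cap U)=r-1}\psi(V,U).\tag{3}$$
For fixed $\varepsilon$, the choice $k=\lceil\sqrt{\log r}\,\rceil$ gives $\log h\le r^{1+o(1)}$. *Proof in Appendix A.*

The constant in (3) cannot go below $1$, because of the equality score. The exponent of $r$ is also optimal: by Proposition 3.3, any family satisfying (3) has $\log h\ge cr$.

**Corollary 4.2 (Optimal Distortion).** Let $h\ge3$ and $L=\min\{r,\log h\}$. Then
$$c\,L\,e^{-C\sqrt{\log L}}\le\mathcal D(h,r)\le C\,L.$$
Moreover, $\sup_h\mathcal D(h,r)=r$ for every $r$. *Proof in Appendix A.4.*

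**Geometric interpretation.** The subspaces are graphs of integer matrices, so rank-one differences give adjacent pairs. We find $r^{1+o(1)}$ rank-one matrices and one invertible matrix $A$ with a redundancy property. Even after most of the rank-one matrices are deleted, $A$ is an integer combination of the rest, with controlled coefficients.

Any Fourier mode that detects translation by $A$ must then detect most of the rank-one directions. Since a Euclidean score decomposes into Fourier modes after averaging, it cannot charge much more for $A$ than for a rank-one step.

**Scope.** The no-go corollary of [1] classifies invariant scores. Theorem 4.1 shows that abandoning invariance does not help as long as the score comes from a kernel. The map $\Phi$ may be discontinuous, learned, or dependent on the whole family.

## 5 Why Mean Incidence Is Recoverable

Fix $V_1,\dots,V_h\in\mathrm{Gr}(r,d)$ with $h\ge2$. The overlap diagnostic of [1], evaluated in coordinates $g$, is
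$$R(g)=\frac1{r\,h(h-1)}\sum_{i\ne j}\|P_{gV_i}P_{gV_j}\|_F^2.$$
Let $R_\kappa$ be its minimum over all $g$ with $\|g\|\|g^{-1}\|\le\kappa$. Let $R_\infty=\inf_gR(g)$, which is $\mathrm{GL}(d)$-invariant.

Let $n_\theta(V,U)$ count the principal angles whose sine is at most $\theta$. Define the *mean incidence at resolution $\theta$* by
$$J_\theta=\frac1{r\,h(h-1)}\sum_{i\ne j}n_\theta(V_i,V_j).$$
Thus $J_0$ is the mean of $\dim(V_i\cap V_j)/r$.

**Theorem 5.1 (Persistent Overlap Forces Incidence).** Let $0<\theta<1$, let $n\ge3$ be an integer, and put $\kappa=(2/\theta)^n$. Then
$$1-J_\theta\le\frac n{n-2}\Big(2-\frac2h\Big)(1-R_\kappa).\tag{4}$$
Conversely, for all $\kappa\ge1$ and $\theta\ge0$,
$$1-R_\kappa\le1-J_\theta+\kappa^2\theta^2.\tag{5}$$
In particular,
$$1-R_\infty\le1-J_0\le\Big(2-\frac2h\Big)(1-R_\infty).\tag{6}$$
For every $h$ and $r$, each inequality in (6) is attained by a family of distinct subspaces. *Proof in Appendix B.*

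**Geometric interpretation.** If high overlap survives every reparameterization of condition number $\mathrm{poly}(1/\theta)$, then most principal angles are of size at most about $\theta$. The required condition number does not depend on $d$, $r$ or $h$.

A power of $1/\theta$ is necessary. Two lines whose angle has sine $2\theta$ have $J_\theta=0$, while $1-R_\kappa\le4\kappa^2\theta^2$ by (5).

**Corollary 5.2 (Local Incidence Propagates on Expanders).** Take a regular graph on $\{1,\dots,h\}$ with edge set $E$, whose normalized adjacency matrix has second largest eigenvalue $1-\gamma<1$. Then
$$\frac1{h^2}\sum_{i,j}\delta(V_i,V_j)\le\frac2\gamma\cdot\frac1{|E|}\sum_{\{i,j\}\in E}\delta(V_i,V_j).\tag{7}$$

*Proof.* By (6), the left side is at most $2\sup_gh^{-2}\sum_{i,j}\psi_g(V_i,V_j)$. Apply the variational characterization of $\gamma$ to each entry of $P_{gV_i}$. It bounds $h^{-2}\sum_{i,j}\psi_g(V_i,V_j)$ by $\gamma^{-1}$ times the edge average of $\psi_g$. Now use (1). ∎

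Bounded-degree expanders have mean distance $\Omega(\log h)$, so representing their metrics by $\delta$ incurs distortion $\Omega(\log h)$ in every dimension. The usual source of logarithmic embedding lower bounds is therefore unavailable for Theorem 4.1.

**Remark 5.3 (The field matters).** Inequality (7) fails over $\mathbb F_2$, whatever constant replaces $2$. Join two $r\times r$ matrices when their difference has rank one. This graph has $\gamma\ge1/2$ [13], and the mean rank of a difference is at least $r-1$.

## 6 Application: Attention Head Subspaces

For query subspaces, $r$ is the head dimension. Inequality (6) forces a nonzero pairwise intersection as soon as
$$R_\infty>\frac{h-2}{2h-2}.$$
This threshold is exact. Pairwise transversal heads inside a common $2r$-dimensional space attain it (Appendix B.3).

Linearly independent heads are also pairwise transversal, but have $R_\infty=0$. So for $h\ge3$ the pairwise intersection dimensions are not the only invariants of a family, contrary to the description in [1, Section 6].

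The threshold is $5/11$ for GPT-2 small and $15/31$ for Llama-3.2-1B. The largest layerwise overlaps reported in [1] are $0.235$ and $0.173$, and these are upper bounds on $R_\infty$. Both models also have $hr=d$, so $R_\infty=0$ in any layer whose stacked query matrix is invertible. The reported excess over a random baseline describes the trained coordinates and does not by itself certify incidence.

## 7 Discussion and Limitations

The lower and upper bounds in Corollary 4.2 differ by a factor $e^{O(\sqrt{\log L})}$. We have not determined whether $\mathcal D(h,r)=\Theta(L)$. The hard families are exponentially large, as they must be, and we do not claim that training produces them. The lower bound does not cover scores that are not positive semidefinite kernels, such as a thresholded count of principal angles. Finally, Theorem 5.1 is structural: we have not computed $R_\kappa$ for trained models.

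## 8 Conclusion

The reading of similarity scores as relaxations of intersection dimension holds in a precise form for averages. Once coordinates are optimized, Frobenius overlap loses less than a factor of two. For individual pairs it cannot be repaired by a better kernel, since real subspaces are nearly as hard to represent as arbitrary metric spaces.

# Supplementary Information

## A Proofs for Pairwise Incidence

For an $r\times r$ matrix $X$, let $\Gamma(X)=\{(x,Xx):x\in\mathbb R^r\}\in\mathrm{Gr}(r,2r)$. Then
$$\delta(\Gamma(X),\Gamma(Y))=\operatorname{rank}(X-Y).$$

Fix integers $m\ge2$, $k\ge1$, $q\ge2m-1$ and $2\le r\le m^k$. Put
$$\mathcal T=\{0,\dots,q-1\}^k,\qquad N=q^k,\qquad\beta=\Big(1-\frac{2m-2}q\Big)^k,\qquad H=q^{3qk}.$$
Choose $r$ distinct monomials in $k$ variables, including the constant $1$, with all exponents below $m$. For $t\in\mathcal T$, let $v_t\in\mathbb Z^r$ list their values at $t$. Define
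$$E_t=v_tv_t^\top,\qquad A=(q!)^k\sum_{t\in\mathcal T}E_t.$$
Each $E_t$ has rank one. A nonzero polynomial of degree below $q$ in each variable cannot vanish on $\mathcal T$. Hence the $v_t$ span $\mathbb R^r$, and $A$ is positive definite.

### A.1 Redundant Generation

**Lemma A.1.** If $B\subset\mathcal T$ and $|B|<\beta N$, then $A=\sum_{t\notin B}c_tE_t$ for integers $c_t$ with $\sum_t|c_t|\le H$.

*Proof.* Put $b=q-2m+2$, so that $\beta N=b^k$. We prove the following claim by induction on $k$. If $|B|<b^k$ and $a\in\mathcal T$, there are integers $c_t$ with $\sum_t|c_t|\le q^{2qk}$ such that
$$(q!)^kp(a)=\sum_{t\notin B}c_t\,p(t)\tag{A.1}$$
for all polynomials $p$ of degree at most $2m-2$ in each variable.

For $k=0$, the set $B$ is empty and the claim is trivial. For $k\ge1$, let $B_x=\{t':(x,t')\in B\}$. At most $b-1$ values of $x$ have $|B_x|\ge b^{k-1}$. So there is a set $Y$ of $q-b+1=2m-1$ values with $|B_x|<b^{k-1}$. Writing $a=(a_1,a')$, Lagrange interpolation gives
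$$p(a)=\sum_{x\in Y}\ell_x\,p(x,a'),\qquad\ell_x=\prod_{y\in Y\setminus\{x\}}\frac{a_1-y}{x-y}.$$
The product of the denominators divides $x!\,(q-1-x)!$, which divides $q!$. Thus $q!\,\ell_x$ is an integer, and
$$\sum_{x\in Y}|q!\,\ell_x|\le q\cdot q!\cdot q^{q-1}\le q^{2q}.$$
Applying the induction hypothesis to each $B_x$ at the point $a'$ proves the claim.

Every entry of $E_t$ is a monomial in $t$ with exponents at most $2m-2$. Apply (A.1) entrywise and sum over $a\in\mathcal T$. The coefficients have total absolute value at most $q^kq^{2qk}\le H$. ∎

### A.2 A Fourier Inequality

Let $\Lambda$ be the additive group generated by the $E_t$. It is free abelian of finite rank. For a finitely supported map $F$ from $\Lambda$ to a Euclidean space, put
$$\mathcal E_F(Z)=\sum_{X\in\Lambda}\|F(X+Z)-F(X)\|^2.$$
For a positive integer $M$, let $\sigma_M$ be the difference of two independent uniform elements of $\{0,\dots,M-1\}$.

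**Lemma A.2.** Let $S\ge2$ be an integer and $T=5S^3H$. With $t$ uniform in $\mathcal T$ and independent of $\sigma_T$,
$$\beta\,\mathbb E\,\mathcal E_F(\sigma_SA)\le\mathbb E\,\mathcal E_F(\sigma_TE_t)+\frac2S\sum_X\|F(X)\|^2.\tag{A.2}$$

*Proof.* For $\alpha\in\mathbb R/\mathbb Z$, let $|\alpha|$ be its distance to $0$, and define
$$w_M(\alpha)=\tfrac12\,\mathbb E\,|1-e^{2\pi i\sigma_M\alpha}|^2=1-\Big|\frac1M\sum_{j=0}^{M-1}e^{2\pi ij\alpha}\Big|^2.$$
The first expression gives $w_M(\alpha)\le2\pi^2M^2|\alpha|^2$. The second gives $0\le w_M\le1$. Summing the geometric series also gives $w_M(\alpha)\ge1-(2M|\alpha|)^{-2}$ for $\alpha\ne0$.

We claim that every homomorphism $\chi:\Lambda\to\mathbb R/\mathbb Z$ satisfies
$$\beta\,w_S(\chi(A))\le\frac1N\sum_tw_T(\chi(E_t))+\frac1S.\tag{A.3}$$
Put $\eta=1/(5S^2H)$ and $B=\{t:|\chi(E_t)|>\eta\}$. Note that $T\eta=S$.

- If $|B|\ge\beta N$, the average on the right is at least $\beta(1-(2S)^{-2})\ge\beta-1/S$.
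- If $|B|<\beta N$, Lemma A.1 gives $|\chi(A)|\le H\eta$. Hence $w_S(\chi(A))\le2\pi^2/(25S^2)\le1/S$.

In both cases (A.3) holds. By Parseval's identity on the dual torus of $\Lambda$,
$$\mathcal E_F(Z)=\int|1-e^{2\pi i\chi(Z)}|^2\,\|\widehat F(\chi)\|^2\,d\chi.$$
Multiplying (A.3) by $2\|\widehat F(\chi)\|^2$ and integrating gives (A.2). ∎

### A.3 The Finite Family

**Proposition A.3.** For $0<\varepsilon\le1$, there is a finite set $\mathcal X\subset\Lambda$ containing $0$, $A$ and every $E_t$, with
$$\log|\mathcal X|\le Cq^k\big(kq\log q+\log(1/\varepsilon)\big),$$
such that every Euclidean score on $\Gamma(\mathcal X)$ satisfies
$$\min_{\text{transversal}}\psi\le\frac{1+\varepsilon}\beta\,\max_{\text{adjacent}}\psi.$$

*Proof.* **Step 1 (An almost invariant box).** Take $S=\lceil10N^2/\varepsilon\rceil$ and $T=5S^3H$. Define
$$\mathcal X_j=\Big\{\sum_tx_tE_t:\ x_t\in\mathbb Z,\ |x_t|\le jT\Big\}.$$
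Then $\mathcal X_0=\{0\}$, $\mathcal X_1=-\mathcal X_1$, and $\mathcal X_{j-1}+\mathcal X_1\subset\mathcal X_j$. Since $S(q!)^k\le T$, all values of $\sigma_SA$ and $\sigma_TE_t$ lie in $\mathcal X_1$.

Some $j\in\{1,\dots,T^2\}$ satisfies $|\mathcal X_{j-1}|\ge(1-1/S)|\mathcal X_j|$. Otherwise we would have
$$e^{T^2/S}<|\mathcal X_{T^2}|\le(3T^3)^N.$$
This is impossible, because $H\ge N$ gives $T^2/S\ge5NT\ge N\log(3T^3)$.

Fix such a $j$ and let $\mathcal X=\mathcal X_j$. Then $\log|\mathcal X|\le N\log(3T^3)$, which gives the stated size. Translation by any element of $\mathcal X_1$ moves at most $|\mathcal X|/S$ points out of $\mathcal X$, and at most that many into it.

**Step 2 (Normalization).** Write $\Phi(X)$ for $\Phi(\Gamma(X))$, and translate so that $\Phi(0)=0$. Setting the coefficients $x_t$ to zero one at a time joins any $X\in\mathcal X$ to $0$ by at most $N$ rank-one steps inside $\mathcal X$.

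If $\psi$ vanishes on all adjacent pairs, then $\Phi$ is constant and there is nothing to prove. Otherwise, scale so that the maximum over adjacent pairs is $1$. Then $\|\Phi(X)\|\le N$ on $\mathcal X$.

**Step 3 (Comparison).** Let $F=\Phi$ on $\mathcal X$ and $F=0$ elsewhere. Let $\psi_{\min}$ be the minimum of $\psi$ over transversal pairs. By Steps 1 and 2,
$$\mathcal E_F(\sigma_TE_t)\le|\mathcal X|\Big(1+\frac{2N^2}S\Big),\qquad\sum_X\|F(X)\|^2\le N^2|\mathcal X|.$$
With probability $1-1/S$ we have $\sigma_S\ne0$. In that case $\sigma_SA$ is invertible, so
$$\mathcal E_F(\sigma_SA)\ge(1-1/S)\,|\mathcal X|\,\psi_{\min}.$$
Substituting into (A.2) yields
$$\beta\,\psi_{\min}\le\frac{1+4N^2/S}{(1-1/S)^2}\le\frac{1+0.4\varepsilon}{1-0.2\varepsilon}\le1+\varepsilon.\qquad∎$$

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Take $m=\lceil r^{1/k}\rceil$ and $q=\lceil6mk/\varepsilon\rceil$. Then $q\le13k\,r^{1/k}/\varepsilon$, and Bernoulli's inequality gives $\beta\ge1-\varepsilon/3$.

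Apply Proposition A.3 with $\varepsilon/3$. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, we obtain (3). Since $k\le q$ and $3/\varepsilon\le q$, we also have $\log h\le Cq^{k+3}$, which gives (2). ∎

*Proof of Corollary 4.2.* The upper bounds are Proposition 3.3. If $\delta/D\le\psi\le\delta$ on the family of Theorem 4.1, then $r/D\le1+\varepsilon$. Hence $\sup_h\mathcal D(h,r)=r$, the case $r=1$ being trivial.

For an integer $r'\ge2$, apply Proposition A.3 in dimension $r'$ with
$$k=\lceil\sqrt{\log r'}\,\rceil,\qquad m=\lceil(r')^{1/k}\rceil,\qquad q=4m,\qquad\varepsilon=1.$$
Here $\beta\ge2^{-k}$, so the family has distortion at least $r'2^{-k-1}$. Its size $h'$ satisfies
$$\log h'\le Ck\,8^{k+2}(r')^{1+2/k}\le r'e^{C_1\sqrt{\log r'}}$$
for an absolute constant $C_1$.

For large $L$, choose $r'=\lfloor Le^{-C_1\sqrt{\log L}}\rfloor$. Then $2\le r'\le r$ and $h'\le h$. Adding a common direct summand of dimension $r-r'$ to every subspace leaves $\delta$ unchanged, and the lower bound follows. For bounded $L$ it follows from $\mathcal D\ge1$. ∎

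## B Proof of Theorem 5.1 (Persistent Overlap)

Let $B_i\in\mathbb R^{d\times r}$ have orthonormal columns spanning $V_i$. Put
$$\rho=\log\kappa,\qquad\mu=\Big(2-\frac2h\Big)r(1-R_\kappa).$$
On the compact set $\mathcal K=\{X:e^{-\rho}I\preceq X\preceq e^\rho I\}$ of symmetric matrices, define
$$f(X)=\frac1h\sum_i\log\det(B_i^\top XB_i)-\frac12\log\det X.$$
We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_1$ for its trace norm.

By the Courant–Fischer theorem, $n_\theta(V,U)$ is the largest dimension of a subspace of $V$ on which $\operatorname{dist}(x,U)\le\theta\|x\|$.

### B.1 Descent of the Potential

**Lemma B.1.** Some $X\in\mathcal K$ satisfies $f(X)\le\rho(\mu-d/2)$.

*Proof.* Since $f(I)=0$, we may assume $a:=d/2-\mu>0$.

For $X\in\mathcal K$, the matrix $g=X^{1/2}$ has condition number at most $\kappa$. Let $M=h^{-1}\sum_iP_{gV_i}$, with eigenvalues $\lambda_l\in[0,1]$. Expanding $\operatorname{tr}M^2$ gives
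$$\sum_l\lambda_l(1-\lambda_l)=\operatorname{tr}M-\operatorname{tr}M^2=\Big(1-\frac1h\Big)r\,(1-R(g)).\tag{B.1}$$
Since $\min\{\lambda,1-\lambda\}\le2\lambda(1-\lambda)$ on $[0,1]$,
$$\|M-I/2\|_1=\frac d2-\sum_l\min\{\lambda_l,1-\lambda_l\}\ge a.$$

Let $Y=-\operatorname{sign}(M-I/2)$ and $X_t=ge^{tY}g$ for $t\ge0$. The formula $P_{gV_i}=gB_i(B_i^\top XB_i)^{-1}B_i^\top g$ gives
$$\frac d{dt}f(X_t)\Big|_{t=0}=\operatorname{tr}\big((M-I/2)Y\big)\le-a.$$
Also $e^{-t}X\preceq X_t\preceq e^tX$, so $\|\log X_t\|\le\|\log X\|+t$.

Fix $0<a'<a$, and let $X$ minimize $f(X)+a'\|\log X\|$ on $\mathcal K$. If $\|\log X\|<\rho$, then for small $t>0$ the matrix $X_t$ lies in $\mathcal K$ and has a smaller objective value. Hence $\|\log X\|=\rho$. Comparison with $I$ gives $f(X)\le-a'\rho$. Letting $a'\to a$ shows that $\min_{\mathcal K}f\le-a\rho$. ∎

### B.2 Rounding to a Flag: Proof of (4)

Fix $X$ as in Lemma B.1. For $\tau\in\mathbb R$, let $W(\tau)$ be the span of the eigenvectors of $X$ with eigenvalue at most $e^\tau$. Let $V_i(\tau)\subset V_i$ be the image under $B_i$ of the corresponding span for $B_i^\top XB_i$. Write
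$$\nu(\tau)=\dim W(\tau),\qquad\nu_i(\tau)=\dim V_i(\tau),\qquad\bar\nu=\frac1h\sum_i\nu_i,$$
and set
$$u=r-\bar\nu,\qquad G=r+\nu-2\bar\nu.$$
By Courant–Fischer, $\nu_i\le\nu$. Therefore $0\le u\le G$.

**Step 1 (The potential as an integral).** All eigenvalues of $X$ and of $B_i^\top XB_i$ lie in $[e^{-\rho},e^\rho]$. Hence
$$\log\det X=\rho d-\int_{-\rho}^\rho\nu,\qquad\log\det(B_i^\top XB_i)=\rho r-\int_{-\rho}^\rho\nu_i.$$
It follows that $f(X)=-\rho d/2+\frac12\int_{-\rho}^\rho G$. Lemma B.1 now reads
$$\int_{-\rho}^\rho G(\tau)\,d\tau\le2\rho\mu.\tag{B.2}$$

**Step 2 (Approximate intersections).** Put $s=2\log(2/\theta)$, so that $2\rho=ns$. Let $\Pi$ be the orthogonal projector onto $W(\tau+s)$. For $x\in V_i(\tau)$,
$$e^{\tau+s}\|(I-\Pi)x\|^2\le x^\top Xx\le e^\tau\|x\|^2.$$
So $\|(I-\Pi)x\|\le(\theta/2)\|x\|$, and $\Pi$ is injective on $V_i(\tau)$.

The images $\Pi V_i(\tau)$ and $\Pi V_j(\tau)$ both lie in $W(\tau+s)$. Consequently the subspace
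$$\{x\in V_i(\tau):\Pi x\in\Pi V_j(\tau)\}$$
has dimension at least $\nu_i(\tau)+\nu_j(\tau)-\nu(\tau+s)$.

For nonzero $x$ in this subspace, choose $y\in V_j(\tau)$ with $\Pi y=\Pi x$. Both $x$ and $y$ make an angle of at most $\arcsin(\theta/2)$ with $\Pi x$. Hence
$$\operatorname{dist}(x,V_j)\le\sin\big(2\arcsin(\theta/2)\big)\|x\|\le\theta\|x\|.$$
This proves $n_\theta(V_i,V_j)\ge\nu_i(\tau)+\nu_j(\tau)-\nu(\tau+s)$. Put $\Delta=r(1-J_\theta)$ and average over $i\ne j$. For every $\tau$ we obtain
$$\Delta\le r+\nu(\tau+s)-2\bar\nu(\tau)=G(\tau+s)+2\big(u(\tau)-u(\tau+s)\big).\tag{B.3}$$

**Step 3 (Averaging over scales).** Fix $\tau_0\in[-\rho,-\rho+s]$. Write $u_l$ and $G_l$ for the values at $\tau_0+ls$, and let $\omega_l=1-2^{-l}$. Summation by parts, with $\omega_0=0$ and $0\le u_l\le G_l$, gives
$$2\sum_{l=1}^{n-1}\omega_l(u_{l-1}-u_l)=\sum_{l=0}^{n-2}2^{-l}u_l-2\omega_{n-1}u_{n-1}\le\sum_{l=0}^{n-1}2^{-l}G_l.$$
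Multiply (B.3) at $\tau=\tau_0+(l-1)s$ by $\omega_l$, and sum over $1\le l\le n-1$. These weights sum to at least $n-2$, and $\omega_l+2^{-l}=1$. Therefore
$$(n-2)\Delta\le\sum_{l=0}^{n-1}G_l.$$
Integrating over $\tau_0$ and using (B.2) gives $(n-2)s\Delta\le2\rho\mu=ns\mu$. This is (4). ∎

### B.3 The Converse, the Limit, and Sharpness

**Proof of (5).** Let $g$ have condition number at most $\kappa$. If $\operatorname{dist}(x,V_j)\le\theta\|x\|$, then $\operatorname{dist}(gx,gV_j)\le\kappa\theta\|gx\|$. So at least $n_\theta(V_i,V_j)$ principal angles between $gV_i$ and $gV_j$ have sine at most $\kappa\theta$. By (1),
$$\psi_g(V_i,V_j)\le r-n_\theta(V_i,V_j)+r\kappa^2\theta^2.$$
The mean of $\psi_g/r$ over $i\ne j$ is $1-R(g)$, which gives (5).

**Proof of (6).** The left inequality follows from (1). For the right inequality, choose $\theta\in(0,1)$ below the sine of every nonzero principal angle in the family. Then $J_\theta=J_0$. Use $R_\kappa\ge R_\infty$ in (4) and let $n\to\infty$.

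**Sharpness.** Mutually orthogonal subspaces have $R_\infty=J_0=0$, so they attain the left inequality.

For the right inequality, take $V_i=\Gamma(iI)\subset\mathbb R^{2r}$ for $1\le i\le h$, or any pairwise transversal family inside a $2r$-dimensional subspace of $\mathbb R^d$. Then $J_0=0$. For every $g$, the matrix $M=h^{-1}\sum_iP_{gV_i}$ has trace $r$ and rank at most $2r$, so $\operatorname{tr}M^2\ge r/2$. Identity (B.1), which holds for every invertible $g$, then gives
$$\Big(2-\frac2h\Big)(1-R_\infty)\le1.$$
By (6), equality holds. Thus $R_\infty=(h-2)/(2h-2)$ for this family. ∎
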